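\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DD}{\mathcal{DD}_n^*}
\newcommand{\SDD}{\mathcal{SDD}_n^*}
\newcommand{\Snk}{\mathcal{S}^{n,k}}
\newcommand{\PSD}{\mathcal{S}^n_+}

\begin{document}

\title{Eigenvalues of approximations of the semidefinite cone:\\
the hyperbolic relaxation of $\SDD$ is asymptotically exact on diffuse spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The eigenvalue vector $\lambda$ of a trace-one matrix in $\SDD$, the dual of the cone of scaled diagonally dominant matrices, satisfies $\|\lambda\|_2\le1$. We prove that this is asymptotically the only restriction when no eigenvalue is large. If $n$ is large in terms of $K$ and $\eps$, every vector with sum one, norm at most $1-\eps$, and all entries within $K$ standard deviations of their mean is exactly the spectrum of such a matrix. In every dimension, a vector with sum one and norm at most one is within $\eps$ of such a spectrum once $\|\lambda\|_\infty\le\delta(\eps)$.

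For the $k$-PSD closure with $k$ fixed, as $\|\lambda\|_\infty\to0$ and up to a vanishing error, the spectra fill the ball of radius $1/(k-1)$, fill no larger ball, and lie in the ball of radius $\sqrt2/(k-1)$. For $k=3$ they form the ball of radius $1/2$. In this regime the hyperbolic relaxation is therefore asymptotically exact for $k=2$ and for no $k\ge3$. For the dual $\DD$ of the diagonally dominant cone, the limits of trace-one spectra at scale $n^\gamma$, where $\frac1{2t}<\gamma<\frac1{2(t-1)}$, are the limits of spectra of $t$-partite matrices.
\end{abstract}

\section{Introduction}

Semidefinite programming minimizes a linear function over an affine section of the semidefinite cone $\PSD$, which lies in the space $\mathbb{S}^n$ of real symmetric matrices. For large $n$, the constraint $X\in\PSD$ is often weakened to $X\in\mathcal S$, where $\mathcal S\supseteq\PSD$ is cheaper to handle. Three standard choices are the polyhedral cone $\DD$, the second-order representable cone $\SDD$ \cite{AM}, and the $k$-PSD closure $\Snk$ \cite{BDMS}.

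Several measures of the resulting loss have been studied. Bertsimas and Cory-Wright \cite{BC} bounded the least eigenvalue. Blekherman et al.\ \cite{BDMS} bounded the distance to $\PSD$ for matrices of Frobenius norm one. Wang and Yoshise \cite{WY} normalized by the trace instead, and obtained the values $(\sqrt n-1)/2$ for $\DD$ and $(n-2)/n$ for $\SDD$. Each of these measures is an extremal value of a function on the set of attainable eigenvalue vectors. Wang and Yoshise end by proposing the study of these sets themselves.

The main general fact about them is due to Blekherman, Dey, Shu and Sun \cite{BDSS}: the eigenvalue vectors of $\Snk$ lie in the hyperbolicity cone of the $k$th elementary symmetric polynomial. For $\SDD=\mathcal S^{n,2}$, this \emph{hyperbolic relaxation} is the inequality $\|X\|_F\le\Tr(X)$. Later work has shown that the true sets are complicated. Kozhasov \cite{Koz} proved nonconvexity for $(n,k)=(4,2)$. Acevedo et al.\ \cite{A1} described that case completely and proved nonconvexity for all $2\le k\le n-2$. They also showed that certain two-valued boundary points of the relaxation are attained if and only if real equiangular tight frames exist \cite{A2}. For the related line packing problem, Fickus, Jasper and Mixon \cite{FJM} came within a constant factor of the corresponding bound throughout the Gerzon range.

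In this paper, we show that a simple answer appears in high dimensions for \emph{diffuse} spectra, in which each eigenvalue is small compared with the trace. The main result is that every diffuse point of the hyperbolic relaxation of $\SDD$ is close to an attained spectrum, with an error that does not depend on $n$ (Theorem \ref{thm:diffuse}). If the entries lie within a bounded number of standard deviations of their mean, and the point is at a fixed distance from the boundary, it is attained exactly for all large $n$ (Theorem \ref{thm:exact}). No multiplicities, symmetry or arithmetic conditions are required. The reason is a fact about matrices that may be of independent interest: a traceless symmetric matrix $A$ with spectral norm $O(\|A\|_F/\sqrt n)$ has an orthonormal basis in which all its entries are at most $(1+o(1))\|A\|_F/n$ in absolute value. No basis can do better than $\|A\|_F/n$.

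We then turn to the other two cones. For fixed $k\ge3$, we determine the diffuse spectra of $\Snk$ asymptotically up to a factor $\sqrt2$, and without this factor for $k=3$ (Theorem \ref{thm:k}). Their norm is of order $1/k$ at most, whereas the hyperbolic relaxation allows order $1/\sqrt k$. For $\DD$, whose trace-one spectra can have norm of order $\sqrt n$, we determine the limit set at every scale $n^\gamma$ with $0<\gamma<1/2$ and $1/(2\gamma)$ not an integer (Theorem \ref{thm:dd}).

Section \ref{sec:def} fixes notation. Sections \ref{sec:sdd}, \ref{sec:k} and \ref{sec:dd} treat $\SDD$, $\Snk$ and $\DD$, respectively, and Section \ref{sec:end} lists what remains open. Two auxiliary lemmas are proved in the Appendix.

\section{Approximations of the semidefinite cone and their eigenvalues}\label{sec:def}

For $2\le k\le n$, the three approximations are
\begin{align*}
\Snk&:=\{X\in\mathbb S^n\mid \text{each $k\times k$ principal submatrix of $X$ lies in }\mathcal S^k_+\},\\
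\SDD&:=\mathcal S^{n,2},\\
\DD&:=\{X\in\mathbb S^n\mid 2|X_{i,j}|\le X_{i,i}+X_{j,j}\ \text{for all }i,j\}.
\end{align*}
We write $\lambda(X)$ for the eigenvalue vector of $X$, and $\Lambda(\mathcal S)$ for the set of eigenvalue vectors, in any order, of the trace-one matrices in $\mathcal S$. Let $e_j$ be the $j$th elementary symmetric polynomial. Since $e_j(\lambda(X))$ is the sum of the $j\times j$ principal minors of $X$, we have \cite{BDSS}
\[
\Lambda(\Snk)\subseteq H_{n,k}:=\{\lambda\in\R^n\mid e_1(\lambda)=1,\ e_2(\lambda)\ge0,\dots,e_k(\lambda)\ge0\}.
\]
The set $H_{n,2}$ is the ball $\{\lambda\mid\sum_i\lambda_i=1,\ \|\lambda\|_2\le1\}$.

A symmetric matrix is \emph{hollow} if its diagonal is zero. Its \emph{graph} has an edge $ij$ for each nonzero entry. We put $\|A\|_{\max}:=\max_{i,j}|A_{i,j}|$ and write $\one$ for the all-ones vector. By diagonal dominance,
\begin{equation}\label{eq:dom}
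A\text{ hollow},\quad \|A\|_{\max}\le\frac1{(k-1)n}\quad\Longrightarrow\quad \frac1nI+A\in\Snk .
\end{equation}

For finite real sequences $x,y$, let $d(x,y)$ be their least Euclidean distance after appending zeros and reordering. This is a pseudometric, and $d^2$ is subadditive under concatenation. The Hoffman--Wielandt inequality gives
\[
d(\lambda(X),\lambda(Y))\le\|X-Y\|_F .
\]
If $x,y\in\R^n$ are both sorted, then $\|x-y\|_2\le\sqrt2\,d(x,y)$, as one sees by treating positive and negative parts separately.

We use the following substitute for Hadamard matrices. For such matrices see \cite{JM,AJM}; a short proof is included in Appendix \ref{app:flat}.

\begin{lemma}\label{lem:flat}
There are orthogonal matrices $O_h$ of every order $h$ with $\|O_h\|_{\max}=(1+o(1))/\sqrt h$ as $h\to\infty$.
\end{lemma}

\section{The eigenvalues of $\SDD$}\label{sec:sdd}

\subsection{Exact realization of spectra without outliers}

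\begin{theorem}\label{thm:exact}
Let $K\ge1$ and $0<\eps<1$, and let $n$ be sufficiently large in terms of $K$ and $\eps$. Suppose that $\lambda\in\R^n$ satisfies
\[
\sum_i\lambda_i=1,\qquad \|\lambda\|_2\le1-\eps,\qquad \|\lambda-\tfrac1n\one\|_\infty\le\frac K{\sqrt n}\,\|\lambda-\tfrac1n\one\|_2 .
\]
Then $\lambda\in\Lambda(\SDD)$, and the realizing matrix can be chosen with constant diagonal.
\end{theorem}

The theorem follows from \eqref{eq:dom} and the next proposition, applied to $\nu=\lambda-\frac1n\one$.

\begin{proposition}\label{prop:exact}
Let $K\ge1$ and $\eps>0$, and let $n$ be sufficiently large in terms of $K$ and $\eps$. Every $\nu\in\R^n$ with $\sum_i\nu_i=0$ and $\|\nu\|_\infty\le K\|\nu\|_2/\sqrt n$ is the spectrum of a hollow matrix $A$ with
\[
\|A\|_{\max}\le(1+\eps)\frac{\|\nu\|_2}{n}.
\]
\end{proposition}

For the proof we may assume that
\begin{equation}\label{eq:norm}
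\sum_i\nu_i=0,\qquad\sum_i\nu_i^2=n,\qquad\|\nu\|_\infty\le K .
\end{equation}
Starting from the diagonal matrix, we make three orthogonal changes of basis. Lemma \ref{lem:band} makes the matrix hollow and sparse. Lemma \ref{lem:equal} keeps it sparse and brings its largest entry down to about the root mean square of its nonzero entries, apart from those at a few exceptional vertices. Lemma \ref{lem:color} then allows each nonzero entry to be spread over a block of its own. This last step is modeled on Steiner equiangular tight frames \cite{FMT}, and the first is in the spirit of the spectral tetris construction \cite{CFMWZ}.

\begin{lemma}\label{lem:band}
Let $b=6\lceil48K^4\rceil$. Every $\nu$ satisfying \eqref{eq:norm} is the spectrum of a hollow matrix $A$ with $A_{i,j}=0$ whenever $|i-j|\ge b$.
\end{lemma}

\begin{proof}
Put $\kappa=1/(4K)$. Since $\sum_i|\nu_i|\ge n/K$, the positive entries of $\nu$ sum to at least $n/(2K)$. Hence at least $n/(4K^2)$ entries are $\ge\kappa$, and likewise at least $n/(4K^2)$ are $\le-\kappa$. Form $\lceil n/(4K^2)\rceil$ pairs, each with one entry of each kind. Call these pairs and the remaining single entries \emph{items}. The \emph{value} of an item is its sum, which lies in $[-K,K]$. The proportion $\rho$ of items that are pairs is at least $1/(4K^2)$.

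Assign to an item of value $x$ the vector $(x/K,1-\rho)$ if it is a pair, and $(x/K,-\rho)$ otherwise. These vectors lie in $[-1,1]^2$ and sum to zero. By the Steinitz lemma \cite{GS}, they can be ordered so that all partial sums lie in $[-2,2]^2$. Cut the ordered list into windows of $c=\lceil48K^4\rceil$ items, the last possibly shorter. Let $s_i$ be the total value of the first $i$ windows, so that $|s_i|\le2K$. If window $i$ is not the last, it contains $J_i\ge\rho c-4\ge8K^2$ pairs, and therefore $|s_i/J_i|\le\kappa$.

In each such window, rotate the coordinate plane of each pair so that its second diagonal entry becomes $s_i/J_i$. Transfer these second coordinates to window $i+1$. The matrix is now block tridiagonal. Its diagonal blocks have order at most $3c$ and trace $(s_i-s_{i-1})-s_i+s_{i-1}=0$; here $s_0=0$, and $s_i=0$ for the last window. By the Schur--Horn theorem, each diagonal block becomes hollow in a suitable orthonormal basis.
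\end{proof}

The order of the quantifiers in the next lemma matters: $\Delta$ does not depend on $\beta$.

\begin{lemma}\label{lem:equal}
Let $K\ge1$ and $0<\eps<1$. There are $w>0$, $D\ge1$ and an integer $\Delta$, with $w^2D\le(1+\eps)^7$, such that the following holds. For every $\beta>0$ there is $L$ such that, for all large $n$, every $\nu$ satisfying \eqref{eq:norm} is the spectrum of a hollow matrix $B$ with $\|B\|_{\max}\le w$ whose graph $G$ has this property:
\begin{itemize}
\item[$(*)$] $G$ has maximum degree at most $\Delta$, and there is a set $Z$ of at most $\beta n$ vertices such that $G-Z$ has at most $Dn/2$ edges and no component with more than $L$ vertices.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Constants.} Hadamard matrices exist in all orders $2^i12^j$. Since $\log12/\log2$ is irrational, there is $x_0\ge1$ such that $[x,(1+\eps)x]$ contains a Hadamard order whenever $x\ge x_0$. With $b$ as in Lemma \ref{lem:band}, put
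\[
\tau=\sqrt{\frac{\eps}{2b}},\quad R=Kx_0,\quad g=x_0\Big(\frac{2R}\tau\Big)^{4b},\quad w=(1+2\eps)\frac Rg,\quad D=(1+\eps)^3\frac{g^2}{R^2}.
\]
Then $D\ge1$ and $w^2D\le(1+\eps)^7$.

For each Hadamard order $s$, there are orthogonal matrices $M_1,M_2$ of order $s^2$ such that all entries of $M_1$, $M_2$ and $M_1M_2^T$ are $\pm1/s$. This is the construction of \cite{WB}. Partition $\mathbb Z_s^2$ according to $x$, to $y$, and to $x+y$, and let $N_1,N_2,N_3$ act by normalized Hadamard matrices on the parts of the three partitions. Parts of different partitions meet in exactly one point, so we may take $M_i=N_iN_3^T$.

\emph{Types.} Let $A$ be given by Lemma \ref{lem:band}; its entries lie in $[-K,K]$. Fix an integer $\ell\ge\max\{b,2b/\beta\}$ and cut $\{1,\dots,n\}$ into intervals of length $\ell$ and a remainder. The \emph{type} of an interval is the corresponding diagonal block of $A$, with entries rounded toward zero to multiples of $\eps R/g$. The number of types is bounded independently of $n$.

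Let $\Gamma$ be the graph on the positions $1,\dots,\ell$ with an edge $aa'$ when $0<|a-a'|<b$. Fix a type $T$. For each edge $e$ put $u_e=\max\{|T_e|,\tau\}\in[\tau,K]$. Choose Hadamard orders $s_e$ for the edges, and then $h_a$ for the positions, such that
\[
R\le s_eu_e\le(1+\eps)R,\qquad g\le g_a:=h_a\prod_{e\ni a}s_e^2\le(1+\eps)g .
\]
Both choices are possible by the definitions of $R$ and $g$. On the space
\[
\bigotimes_a\R^{h_a}\otimes\bigotimes_e\R^{s_e^2},
\]
whose dimension we call $m_T$, define an orthogonal matrix $V_a$ for each position $a$. It acts by a normalized Hadamard matrix on the factor $a$. On each factor $e\ni a$, it acts by $M_1$ if $a$ is the smaller end of $e$, and by $M_2$ otherwise. It is the identity on all other factors.

Each row and column of $V_a$ has $g_a$ nonzero entries. For $e=aa'$, the factors on which $V_a$ or $V_{a'}$ acts have total dimension $q_e=g_ag_{a'}/s_e^2$, and the nonzero entries of $V_aV_{a'}^T$ are $\pm q_e^{-1/2}$.

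\emph{Equalizing the entries.} Collect the intervals of type $T$ into \emph{bundles} of $m_T$ intervals, leaving fewer than $m_T$ over. In each bundle, change the basis by $V_a$ on the $m_T$ coordinates in position $a$. No two of these coordinates are adjacent in the graph of $A$, so the matrix remains hollow. Its maximum degree is at most $\Delta_0=\lceil8bg^2\rceil$.

Let $Z$ consist of the coordinates outside the bundles and the last $b$ positions of every interval. Then $|Z|\le bn/\ell+O(1)\le\beta n$ for large $n$. Outside $Z$, the matrix $A$ has no entries between different intervals. Outside $Z$, the new matrix is therefore a direct sum over the bundles, and we can take $L=\ell\max_Tm_T$.

Within a bundle and outside $Z$, the block belonging to $e=aa'$ is
\[
V_a(T_eI+E_e)V_{a'}^T,
\]
where $E_e$ is diagonal with entries at most $\eps R/g$ in absolute value. The entries of this block are at most $u_es_e/g+\eps R/g\le w$ in absolute value. Since $E_e$ is diagonal, each of its rows has at most $q_e\le(1+\eps)^2g^2u_e^2/R^2$ nonzero entries. The sum of $u_e^2$ over the ordered edges of all bundled intervals is at most $\|A\|_F^2+2b\tau^2n=(1+\eps)n$. Hence there are at most $Dn$ nonzero entries outside $Z$.

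\emph{The rows in $Z$.} Let $h$ be a large integer depending only on $K,w,\Delta_0$, and put $\Delta=4h^2\Delta_0$. By the Hajnal--Szemer\'edi theorem \cite{HS}, $Z$ splits into $\Delta_0+1$ independent sets whose sizes differ by at most one. Since $|Z|\to\infty$, we can split these into independent groups of sizes between $h$ and $2h$.

We change the basis on each group in turn. A group is joined to at most $2h\Delta_0$ other groups or single vertices, and these changes create no new such adjacencies. So the matrix stays hollow with maximum degree at most $\Delta$. When a group is treated, its rows contain at most $\Delta$ nonzero columns, each of norm at most $K$. After a uniformly random orthogonal change of basis, any given one of these entries exceeds $w$ in absolute value with probability at most $2\exp(-hw^2/(2K^2))$. There are at most $2h\Delta$ of them, so for large $h$ some choice makes all of them at most $w$. Every entry in a row of $Z$ satisfies this bound after its last modification, and the entries outside the rows and columns of $Z$ are unchanged.
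\end{proof}

\begin{lemma}\label{lem:color}
For $0<\eps<1$, $D\ge1$ and $\Delta\ge1$, there is $\beta>0$ such that the following holds for every $L$ and all large $n$. The vertices of any $n$-vertex graph with property $(*)$ can be partitioned into independent sets, each of size at least $(1+\eps)^{-2}\sqrt{n/D}$, with at most one edge between any two of them.
\end{lemma}

Such partitions are called harmonious colorings. Edwards \cite{Ed} found the asymptotically least number of colors for graphs of bounded degree. We also need every color class to be large, and we prove this in Appendix \ref{app:color}.

\begin{proof}[Proof of Proposition \ref{prop:exact}]
Assume $\eps<1$. Take $w,D,\Delta$ from Lemma \ref{lem:equal}, then $\beta$ from Lemma \ref{lem:color}, and then $L$ and $B$ from Lemma \ref{lem:equal}. Partition the graph of $B$ by Lemma \ref{lem:color}, and change the basis on each class $C$ by the matrix $O_{|C|}$ of Lemma \ref{lem:flat}. The diagonal blocks remain zero. The block of two classes $C,C'$ had at most one nonzero entry, so for large $n$ its entries are now bounded by
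\[
\frac{(1+\eps)w}{\sqrt{|C||C'|}}\le(1+\eps)^3w\sqrt{\frac Dn}\le\frac{(1+\eps)^7}{\sqrt n}=(1+\eps)^7\frac{\|\nu\|_2}n .
\]
Since $\eps$ was arbitrary, the proposition follows.
\end{proof}

\subsection{Approximate realization of all diffuse spectra}

The eigenvalues in Theorem \ref{thm:exact} are $O(n^{-1/2})$. We now allow eigenvalues of all sizes up to a small constant.

\begin{theorem}\label{thm:diffuse}
For every $\eps>0$ there is $\delta>0$ such that, for all $n$, every $\lambda\in H_{n,2}$ with $\|\lambda\|_\infty\le\delta$ is within Euclidean distance $\eps$ of $\Lambda(\SDD)$.
\end{theorem}

Call a finite sequence $\mu$ \emph{$(N,\eps)$-realizable} if there is a hollow $Y\in\mathbb S^N$ with $\|Y\|_{\max}\le1/N$ and $d(\lambda(Y),\mu)\le\eps$. In Theorem \ref{thm:diffuse} we have $1/n\le\delta$, and so $\|\lambda-\frac1n\one\|_\infty\le2\delta$. By \eqref{eq:dom}, it suffices to prove the following.

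\begin{proposition}\label{prop:diffuse}
For every $\eps>0$ there is $\delta>0$ such that, for all $n$, every $\nu\in\R^n$ with $\sum_i\nu_i=0$, $\|\nu\|_2\le1$ and $\|\nu\|_\infty\le\delta$ is $(n,\eps)$-realizable.
\end{proposition}

An eigenvalue $\pm\rho$ much larger than $n^{-1/2}$ will come from a rank-one sign pattern on a square $U\times U$, where $U$ contains a proportion $\rho$ of the indices. Lemma \ref{lem:pack} packs such squares almost disjointly, however many different sizes occur. Lemma \ref{lem:sample} turns the packing into a matrix by sampling, as in \cite{KG}.

\begin{lemma}\label{lem:pack}
There is $\delta_0>0$ with the following property. Let $0<\rho_1,\dots,\rho_r\le\delta\le\delta_0$ and $\sum_i\rho_i^2\le1$. Then some finite probability space has events $U_i$, of probabilities $\pi_i\le\rho_i$, such that
\begin{itemize}
\item[(a)] $\sum_i\pi_i1_{U_i}\le1$ everywhere;
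\item[(b)] with probability at least $\sum_i\rho_i^2-\delta^{1/10}$, exactly one $U_i$ contains both of two independent random points.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. We may assume $\delta=\max_i\rho_i$. Put $\eta=\delta^{1/8}$ and choose a prime $p\in[\delta^{-1/2}/2,\delta^{-1/2}]$. The \emph{weight} of a set of indices is the sum of its $\rho_i^2$. All implied constants in this proof are absolute.

Call $i$ \emph{large} if $\rho_i>\delta^2$, and \emph{small} otherwise. For large $i$, round $x_i=1/(p\rho_i)\in[\delta^{-1/2},\delta^{-2}]$ up to a power of $1+\eta$, and then up to a prime $p_i$. For large $x$ the interval $[x,x+x^{3/4}]$ contains a prime \cite{BHP}, so $p_i\le(1+\eta)^2x_i$. Only $O(\eta^{-1}\log(1/\delta))$ different primes occur. For each such prime $q$, form as many groups as possible of $q^2$ large indices with $p_i=q$. Each group has weight between $p^{-2}$ and $(1+\eta)^4p^{-2}$.

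Collect the small indices greedily into groups of weight between $p^{-2}-\delta^4$ and $p^{-2}$. The ungrouped indices of both kinds have total weight $O(p^{-2}\eta^{-1}\log(1/\delta))=O(\eta)$, and we give them the empty event. The number of groups is at most $1/(p^{-2}-\delta^4)<p^2+1$.

For each group we construct a space with events of probabilities at most $p\rho_i$ that satisfy (a). For a group of $q^2$ large indices, take the $q^2$ nonvertical lines of $\F_q^2$; the probability in (b) is then $1-1/q$. For a group of small indices, apply the induction hypothesis to the numbers $p\rho_i\le\delta^{3/2}$. This is allowed because at least one index is large. In both cases, the probability in (b) is at least $p^2\cdot(\text{weight})-O(\eta)-\delta^{3/20}$.

Assign the groups to distinct nonvertical lines of $\F_p^2$, and take the product of $\F_p^2$ with the spaces of all groups. Let $U_i$ be the event that the first coordinate lies on the line of the group of $i$ and that the event of $i$ occurs in the space of that group. Then $\pi_i\le\rho_i$, and (a) holds because each point lies on $p$ nonvertical lines. Two random points of $\F_p^2$ are distinct and lie on a given line with probability $(1-1/p)p^{-2}$, and then no other line contains both. Summing over the groups, the probability in (b) is at least $\sum_i\rho_i^2-O(\delta^{1/8})-\delta^{3/20}$. This suffices if $\delta_0$ is small.
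\end{proof}

\begin{lemma}\label{lem:sample}
For every $\eps>0$ there is $\delta_1>0$ such that every $\mu\in\R^r$ with $\|\mu\|_2\le1$ and $\|\mu\|_\infty\le\delta_1$ is $(N,\eps)$-realizable whenever $r\le\delta_1N$.
\end{lemma}

\begin{proof}
Discard zero entries and apply Lemma \ref{lem:pack} with $\rho_i=|\mu_i|$. Let $Q$ count the events that contain both of two independent points. Since $\E Q=\sum_i\pi_i^2\le\sum_i\rho_i^2$, property (b) gives
\begin{equation}\label{eq:Q}
\sum_i(\rho_i-\pi_i)^2\le\sum_i(\rho_i^2-\pi_i^2)\le\delta_1^{1/10},\qquad\E[Q\,1_{Q\ge2}]\le\delta_1^{1/10}.
\end{equation}
Discard the indices with $\pi_i=0$, and let $S$ be the diagonal matrix with entries $\operatorname{sign}(\mu_i)\pi_i$. Draw independent points $\omega_1,\dots,\omega_N$ and independent uniform signs $s_{v,i}$, and put
\[
\Phi_{v,i}=\frac{s_{v,i}1_{U_i}(\omega_v)}{\sqrt{\pi_iN}},\qquad Y=\Phi S\Phi^T,\qquad G=\Phi^T\Phi .
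\]
Then $NY_{v,v'}$ is a sum of one sign for each event that contains $\omega_v$ and $\omega_{v'}$. These signs are independent when $v\ne v'$.

Obtain $Y'$ from $Y$ by deleting the diagonal and all entries with two or more terms. Then $Y'$ is hollow and $\|Y'\|_{\max}\le1/N$. By the Cauchy--Schwarz inequality and (a), $(\sum_i1_{U_i})^2\le\sum_i1_{U_i}/\pi_i$, whose mean is at most $r$. Hence
\[
\E\|Y-Y'\|_F^2\le\delta_1^{1/10}+r/N .
\]
Using (a) again,
\[
\E\|(G-I)S\|_F^2\le\sum_{i,j}\frac{\Pr(U_i\cap U_j)}{N\pi_i\pi_j}\,\pi_j^2\le\frac rN .
\]

The eigenvalues of $GS$ agree with those of $Y$ up to zeros, so they are real. Kahan's inequality \cite{Kah} says that if $S$ is symmetric and $S+E$ has real eigenvalues, then the two sorted spectra differ by at most $\sqrt2\|E\|_F$ in Euclidean norm. Thus $d(\lambda(Y),\lambda(S))\le\sqrt2\|(G-I)S\|_F$. Together with \eqref{eq:Q}, this shows that some outcome has $d(\lambda(Y'),\mu)=O(\delta_1^{1/20})$.
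\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:diffuse}]
It suffices to obtain error $O(\eps)$ for $\eps<1$, so after scaling we may assume $\|\nu\|_2^2\le1-\eps$. We choose a large prime $p$, then a large $K$, and finally a small $\delta$. We may assume that $n$ is large in terms of $\eps,p,K$, since otherwise $\|\nu\|_2\le\delta\sqrt n\le\eps$ and the zero matrix will do.

\emph{Splitting the spectrum.} Let $\mu$ consist of the entries of $\nu$ that exceed $K/\sqrt n$ in absolute value. It has at most $n/K^2$ terms, and $\|\mu\|_1\le\sqrt n/K$. Replace these entries of $\nu$ by zeros and subtract the mean, obtaining $\nu'$. Then $\|\nu'\|_\infty\le2K/\sqrt n$ and $\|\nu'\|_2^2+\|\mu\|_2^2\le1-\eps$, and the concatenation of $\nu'$ and $\mu$ is within $1/K$ of $\nu$ in the distance $d$. Put
\[
r_1=\lceil p\|\nu'\|_2^2+\sqrt p\,\rceil,\qquad r_2=\lceil p\|\mu\|_2^2+\sqrt p\,\rceil,
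\]
so that $r_1+r_2\le p$. Let $M$ be the largest integer with $n':=p^2(r_1+1)r_2M\le n$, and put $N_1=pr_2M$ and $N_2=pM$.

Keep the $r_1pN_1=(1-O(p^{-1/2}))n$ entries of $\nu'$ of largest absolute value, and subtract their mean. This moves $\nu'$ by $O(p^{-1/4})$ in the distance $d$. Sort the result, cut it into runs of $r_1p$ entries, and replace each entry by the average of its run. This costs at most $4Kp/\sqrt n$. We are left with $r_1p$ copies of a vector $\sigma\in\R^{N_1}$ that has sum zero and satisfies $\|p\sigma\|_2\le1$ and $\|p\sigma\|_\infty\le4Kp/\sqrt n$. The vector $p\sigma$ is $(N_1,\eps)$-realizable. This is trivial if $\|p\sigma\|_2\le\eps$, and otherwise follows from Proposition \ref{prop:exact} with the constant $4Kp/\eps$, after division by $1+\eps$.

Distribute the terms of $\mu$ among $r_2p$ lists, always adding to a list of least norm. Each list has squared norm at most $\|\mu\|_2^2/(r_2p)+\delta^2\le p^{-2}$. It has at most $n/K^2$ terms, while $N_2\ge n/(2p^3)$. By Lemma \ref{lem:sample}, each list multiplied by $p$ is $(N_2,\eps)$-realizable.

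\emph{Assembling the matrix.} Choose $r_1+r_2$ parallel classes of lines in $\F_p^2$. Attach a realization of $p\sigma$ to each line of the first $r_1$ classes, and attach the realizations of the lists to the lines of the other $r_2$ classes. Write $Y_\ell$ for the matrix on the line $\ell$ and $N(\ell)$ for its order. The spectrum of $\bigoplus_\ell Y_\ell/p$ is within $O(\eps)$ of $\nu$. Share the coordinates of $Y_\ell$ equally among the $p$ points of $\ell$, and delete all entries between coordinates at the same point. This changes the direct sum by at most $p^{-1/2}$ in Frobenius norm.

Each point now carries $r_1$ sets of $r_2M$ coordinates and $r_2$ sets of $M$ coordinates. Merge the latter sets by the change of basis $O_{r_2}\otimes I_M$. Then apply $O_{r_1+1}\otimes I_{r_2M}$ to the $r_1+1$ sets of size $r_2M$. Each new basis vector involves at most one old coordinate from each line $\ell$ through its point. Since $r_1,r_2\ge\sqrt p$, the square of the coefficient is at most $(1+\eps)pN(\ell)/n'$ for large $p$. Two distinct points lie on only one line, so every entry of the new matrix is bounded by
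\[
(1+\eps)\frac{pN(\ell)}{n'}\cdot\frac1{pN(\ell)}=\frac{1+\eps}{n'} .
\]
The entries within one point are zero. Appending $n-n'$ zero rows and columns and dividing by $(1+\eps)n/n'$ completes the proof.
\end{proof}

\begin{remark}
Some bound on $\|\lambda\|_\infty$ is necessary in Theorem \ref{thm:diffuse}. The solution of Gr\"unbaum's conjecture on projection constants \cite{CL} gives $\lambda_1+\lambda_2\le4/3$ on $\Lambda(\SDD)$, whereas the maximum of $\lambda_1+\lambda_2$ on $H_{n,2}$ tends to $\sqrt2$.
\end{remark}

\subsection{Volume and trace normalized distances}

\begin{corollary}
With volume measured in the hyperplane $\sum_i\lambda_i=1$,
\[
\lim_{n\to\infty}\left(\frac{\operatorname{vol}\Lambda(\SDD)}{\operatorname{vol}H_{n,2}}\right)^{1/n}=1 .
\]
\end{corollary}

\begin{proof}
Fix $0<\eps<1/2$. Let $z$ be a standard Gaussian vector and let $\nu$ be its projection onto $\one^\perp$. For large $K$, we have $\|z\|_\infty\le K/4$ with probability at least $(1-\eps)^n$. Conditionally on this event, $\|\nu\|_\infty\le K/2$, and $\|\nu\|_2\ge\sqrt n/2$ with probability tending to one. So Theorem \ref{thm:exact} applies in a proportion at least $(1-\eps)^n/2$ of all directions. The ratio of volumes is therefore at least $(1-\eps)^n(1-2\eps)^n/2$ for large $n$.
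\end{proof}

Wang and Yoshise \cite{WY} define the trace normalized distance for every Schatten $p$-norm and evaluate it for $p=2$. With $\lambda_-$ denoting the negative part of $\lambda$, it is
\[
\overline{\rm dist}_{(\Tr,p)}(\mathcal S,\PSD)=\max_{\lambda\in\Lambda(\mathcal S)}\|\lambda_-\|_p .
\]

\begin{corollary}
For fixed $1\le p<2$, as $n\to\infty$,
\[
\overline{\rm dist}_{(\Tr,p)}(\SDD,\PSD)=(1+o(1))\sqrt{\frac p2}\,\Big(\Big(1-\frac p2\Big)n\Big)^{\frac1p-\frac12}.
\]
\end{corollary}

\begin{proof}
Put $\alpha=1-p/2$ and $x=\sqrt{(1-\alpha)/\alpha}$. The claimed value is $(\alpha n)^{1/p}x/\sqrt n$. On $s\ge0$, the function $s^p/(s+1/x)^2$ attains its maximum $c$ at $s=x$. Hence $(y_-)^p\le c(y-1/x)^2$ for all real $y$. For $\lambda\in H_{n,2}$, the numbers $y_i=\sqrt n\lambda_i$ have positive mean and mean square at most one. The mean of $((y_i)_-)^p$ is therefore at most $c(1+x^{-2})=\alpha x^p$, which is the upper bound.

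For the lower bound, apply Theorem \ref{thm:exact} to the two-valued vector of sum one and norm $1-\eps$ whose smaller value has multiplicity $\lfloor\alpha n\rfloor$. That value is $-(1-\eps+o(1))x/\sqrt n$.
\end{proof}

\section{The eigenvalues of $\Snk$}\label{sec:k}

Consider a sequence of vectors $\lambda\in\R^n$ with $n\to\infty$, each with sum one. We call it \emph{diffuse} if $\|\lambda\|_\infty\to0$, and \emph{asymptotically attained} in $\Snk$ if the distance from $\lambda$ to $\Lambda(\Snk)$ tends to zero.

\begin{theorem}\label{thm:k}
Fix $k\ge3$, and consider a diffuse sequence with $\|\lambda\|_2\to\rho$.
\begin{itemize}
\item[(a)] If $\rho\le1/(k-1)$, the sequence is asymptotically attained in $\Snk$.
\item[(b)] If it is asymptotically attained, then $\rho\le\sqrt2/(k-1)$. For $k=3$ we even have $\rho\le1/2$, so that the condition in (a) is necessary.
\item[(c)] If it is asymptotically attained and $\|\lambda_-\|_2\to0$, then $\rho\le1/(k-1)$.
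\end{itemize}
\end{theorem}

Part (a) follows from \eqref{eq:dom} and Proposition \ref{prop:diffuse}, applied to $(1-o(1))(k-1)(\lambda-\frac1n\one)$. For (b) and (c), take trace-one matrices $X\in\Snk$ with $\|\lambda(X)\|_\infty\to0$ and $\|X\|_F\to\rho$. Lemma \ref{lem:limit} replaces them by a limit object. Below, $x_1,x_2,\dots$ are independent and uniform on $[0,1]$, and $W_{i,j}$ stands for $W(x_i,x_j)$.

\begin{lemma}\label{lem:limit}
There are symmetric measurable functions $V,W:[0,1]^2\to[0,1]$ with $V\le W^2$ and $\iint V=\rho^2$ such that, almost surely,
\begin{equation}\label{eq:W}
\sum_{1\le i\ne j\le k}W_{i,j}z_iz_j\le\|z\|_2^2\qquad\text{for all }z\in\R^k .
\end{equation}
If $\|\lambda(X)_-\|_2\to0$, then $V$ is the kernel of a positive semidefinite operator.
\end{lemma}

\begin{proof}
Rows with $X_{u,u}=0$ vanish, and we delete them. Put $a(u,v)=X_{u,v}/\sqrt{X_{u,u}X_{v,v}}\in[-1,1]$. Draw indices $v_1,v_2,\dots$ independently from the distribution given by the diagonal of $X$. Along a subsequence, the array $(a(v_i,v_j))_{i\ne j}$ converges in distribution to a symmetric array $(\xi_{i,j})$. The law of the limit is invariant under permutations of the indices, and its subarrays on disjoint index sets are independent. By the Aldous--Hoover theorem \cite[Chapter 7]{Kal}, such an array can be represented as $\xi_{i,j}=f(x_i,x_j,y_{\{i,j\}})$, where the $y_{\{i,j\}}$ are further independent uniform variables and $f$ is symmetric in its first two arguments.

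Every $k\times k$ principal submatrix of $(\xi_{i,j})$, completed with unit diagonal, is almost surely positive semidefinite. Moreover,
\[
\E\xi_{1,2}^2=\rho^2,\qquad\E\,\xi_{1,2}\xi_{2,3}\xi_{3,4}\xi_{4,1}=\lim\Tr(X^4)=0 .
\]
The second expectation is the sum of the fourth powers of the eigenvalues of the kernel $\int f(x,x',y)\,dy$. This kernel therefore vanishes almost everywhere. Let $[-\alpha,\beta]$ be the convex hull of the essential range of $f(x,x',\cdot)$, and put
\[
V(x,x')=\int f(x,x',y)^2\,dy,\qquad W(x,x')=\frac{\alpha+\beta}2 .
\]
Integrating $(f+\alpha)(\beta-f)\ge0$ gives $V\le\alpha\beta\le W^2$.

Given $x_1,\dots,x_k$, the entries $\xi_{i,j}$ with $i<j$ are independent. Since $\mathcal S^k_+$ is closed, the matrix with unit diagonal is almost surely positive semidefinite for every choice of entries from $\{-\alpha_{i,j},\beta_{i,j}\}$. Given signs $s_i$, choose $-\alpha_{i,j}$ if $s_i=s_j$ and $\beta_{i,j}$ otherwise, and evaluate the quadratic form at $(s_iz_i)_i$. Averaging over the signs gives \eqref{eq:W}.

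For the last assertion, let $T$ be the operator with kernel $a^2$ on the $L^2$ space of the diagonal distribution, so that $\langle h,Th\rangle=\sum_{u,v}X_{u,v}^2h_uh_v$. Write $X=X_+-X_-$ for the spectral decomposition into positive and negative parts. The entrywise square of $X_+$ is positive semidefinite. Since $\|X\|_F\le1$, it differs from that of $X$ by at most $2\|X_-\|_F$ in the entrywise $\ell_1$ norm. A normalized eigenfunction of $T$ with eigenvalue $-\sigma<0$ is bounded by $1/\sigma$. Hence $\sigma^3\le2\|X_-\|_F\to0$.

For $j\ge3$, $\Tr(T^j)$ is the expected product of $a^2$ around a sampled $j$-cycle, and so it converges to $\Tr(V^j)$, where $V$ is regarded as an operator. Since $\Tr(T^2)\le1$, we obtain $\Tr(V^3P(V)^2)\ge0$ for every real polynomial $P$. Approximating a bump function by $P$ shows that $V$ has no negative eigenvalue.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:k}(b)]
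Taking $z=\one$ in \eqref{eq:W} gives $\iint W\le1/(k-1)$. Let $s=\lfloor k/2\rfloor$. If $W>c$ on a set of positive measure, then two applications of Jensen's inequality show that, with positive probability, $W_{i,j}>c$ for all $i\le s<j\le k$. Take $z_i=s^{-1/2}$ for $i\le s$ and $z_i=(k-s)^{-1/2}$ otherwise. Then \eqref{eq:W} gives $c\sqrt{s(k-s)}<1$. Thus, almost everywhere,
\[
W\le\frac1{\sqrt{s(k-s)}}\le\frac2{k-1},
\]
and $\rho^2\le\iint W^2\le2/(k-1)^2$.

Now let $k=3$. Then $W_{i,j}=\sin\theta_{i,j}$ with $0\le\theta_{i,j}\le\pi/4$. By \eqref{eq:W}, the three angles $\pi/2+\theta_{i,j}$ of a triple are the pairwise angles of three unit vectors. Their sum is at most $2\pi$, so the $\theta_{i,j}$ of every triple sum to at most $\pi/2$.

We argue as in the inductive proof of Mantel's theorem. Among $N$ sampled points, choose a pair $ij$ with the largest value $\theta=\theta_{i,j}$. We claim that $W_{i,l}^2+W_{j,l}^2\le1/2$ for every other $l$. This is clear if $\theta\le\pi/6$. Otherwise, $\theta_{i,l}$ and $\theta_{j,l}$ are at most $\theta$ and have sum at most $\pi/2-\theta$. As $\sin^2$ is increasing and convex on $[0,\pi/4]$,
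\[
W_{i,l}^2+W_{j,l}^2\le\sin^2\theta+\sin^2(\pi/2-2\theta).
\]
The right side is convex on $[\pi/6,\pi/4]$ and equals $1/2$ at both ends, which proves the claim. Removing the pair and repeating gives $\sum_{i<j}W_{i,j}^2\le\frac14\binom N2+O(N)$. Taking expectations and letting $N\to\infty$, we obtain $\rho^2\le1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:k}(c)]
The positive semidefinite operator $V$ has trace at most one, because its compressions to dyadic step functions do. Its spectral decomposition thus gives a measurable map $\phi:[0,1]\to\ell_2$ with $V(x,x')=\langle\phi(x),\phi(x')\rangle$ almost everywhere, and $\rho=\|\int\phi\|$. Suppose $\rho>1/(k-1)$. Then the support of the law of $\phi$ contains a point of norm greater than $1/(k-1)$. With positive probability, $\phi(x_1),\dots,\phi(x_k)$ are all so close to that point that $W_{i,j}^2\ge V(x_i,x_j)>1/(k-1)^2$ for all $i\ne j$. This contradicts \eqref{eq:W} with $z=\one$.
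\end{proof}

\begin{remark}
For every $\rho>0$ there are diffuse sequences with $\|\lambda\|_2\to\rho$ and $\|\lambda_-\|_2\to0$: take $r=\lfloor\sqrt n\rfloor$ entries equal to $\rho/\sqrt r$, and all other entries equal to one another. So the radius in (a) is optimal. On the other hand, if $M$ is a $\pm1$ Hadamard matrix of order $n/2$, then
\[
\frac1nI+\frac2{kn}\begin{pmatrix}0&M\\M^T&0\end{pmatrix}\in\Snk,
\]
because an $s\times(k-s)$ sign matrix has spectral norm at most $k/2$. These spectra are diffuse with $\rho=\sqrt2/k$. Hence the constant $\sqrt2$ in (b) is optimal as $k\to\infty$. Also, for $k\ge4$, asymptotic attainment is not determined by $\rho$ alone.
\end{remark}

\begin{remark}
For a diffuse sequence with $\|\lambda\|_2\to\rho>0$, we have $\prod_i(1+\lambda_iz)\to\exp(z-\rho^2z^2/2)$ locally uniformly. Therefore $e_j(\lambda)\to\rho^j\mathrm{He}_j(1/\rho)/j!$, where $\mathrm{He}_j$ is the probabilists' Hermite polynomial. The sequence thus eventually lies in $H_{n,k}$ if $\rho<1/\zeta_k$, where $\zeta_k\le2\sqrt k$ is the largest zero of $\mathrm{He}_k$. The zeros are symmetric and their squares sum to $k(k-1)$, so $\zeta_k<k-1$ for $k\ge3$. By (c), the hyperbolic relaxation is not asymptotically exact on diffuse sequences for any $k\ge3$. By (b), it is too large by a factor of order at least $\sqrt k$.
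\end{remark}

\section{The eigenvalues of $\DD$}\label{sec:dd}

A symmetric matrix is \emph{$t$-partite} if its indices can be split into at most $t$ parts on each of which the matrix vanishes.

\begin{theorem}\label{thm:dd}
Let $t\ge2$ be an integer, and let $\frac1{2t}<\gamma<\frac1{2(t-1)}$. For a finite real sequence $\mu$, the following are equivalent.
\begin{itemize}
\item[(a)] There are $\lambda^{(n)}\in\Lambda(\DD)$ with $d(n^{-\gamma}\lambda^{(n)},\mu)\to0$.
\item[(b)] $\mu$ is a limit, in the distance $d$, of spectra of $t$-partite matrices.
\end{itemize}
\end{theorem}

Lemma \ref{lem:ddup} and the Hoffman--Wielandt inequality show that (a) implies (b). Lemma \ref{lem:ddlow}, with $s=n^\gamma$ and a diagonal argument, gives the converse.

\begin{lemma}\label{lem:ddup}
For every $t\ge1$, each $X\in\DD$ of trace one is within Frobenius distance $n^{1/(2t)}$ of a $t$-partite matrix.
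\end{lemma}

\begin{proof}
Order the diagonal decreasingly, so that $X_{i,i}\le1/i$. Let $I_j$ consist of the $i$ with $n^{(j-1)/t}\le i<n^{j/t}$, and add $n$ to $I_t$. Since $X_{a,b}^2\le(X_{a,a}^2+X_{b,b}^2)/2$,
\[
\sum_{a,b\in I_j}X_{a,b}^2\le|I_j|\sum_{a\in I_j}X_{a,a}^2\le n^{1/t}\sum_{a\in I_j}X_{a,a}.
\]
Sum over $j$ and delete these diagonal blocks.
\end{proof}

\begin{lemma}\label{lem:ddlow}
Let $t\ge2$, let $S\in\mathbb S^m$ be $t$-partite, let $n\ge m$, and put $R=\lfloor(n/m)^{1/(t-1)}\rfloor$. If $s\ge0$ and $2ms\|S\|_{\max}\le\sqrt R$, then $d(\lambda,s\lambda(S))\le1$ for some $\lambda\in\Lambda(\DD)$.
\end{lemma}

\begin{proof}
Replace each index $a$ of the $j$th part by $N_a=R^{j-1}$ copies, and put $sS_{a,b}/\sqrt{N_aN_b}$ between the copies of $a$ and those of $b$. The resulting matrix has order at most $n$ and the same nonzero eigenvalues as $sS$. Give each copy of $a$ the diagonal entry $1/(mN_a)$. This diagonal has trace one and Frobenius norm at most one. If $a$ lies in an earlier part than $b$, then $N_b\ge RN_a$, so the entries between their copies are at most $1/(2mN_a)$ in absolute value. After zeros are appended, the matrix lies in $\DD$.
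\end{proof}

For $t=2$, the limit set consists of the sequences that are symmetric about zero. The limit sets increase strictly with $t$. Indeed, if $S$ is $t$-partite and $U$ multiplies the $j$th part by $\exp(2\pi\mathrm ij/t)$, then $\sum_{l=0}^{t-1}U^lSU^{-l}=0$. This gives Hoffman's bound $\lambda_{\max}(S)\le(t-1)|\lambda_{\min}(S)|$, and $\one\one^T-I_t$ attains it.

\section{Concluding remarks}\label{sec:end}

On diffuse spectra, the inequality $\|X\|_F\le\Tr(X)$ asymptotically describes the eigenvalues of $\SDD$, and the inequality $2\|X\|_F\le\Tr(X)$ describes those of $\mathcal S^{n,3}$. The eigenvalues of $\DD$ instead have a different limit set in each of infinitely many ranges of scales.

Several questions remain. We give no explicit rates in Theorems \ref{thm:exact} and \ref{thm:diffuse}, and we do not know how fast $K$ may grow with $n$. We do not describe the spectra of $\SDD$ that have eigenvalues comparable to the trace; that problem includes the computation of maximal projection constants. Also open are the exact diffuse region for $k\ge4$ and the limit sets of $\DD$ at the exponents $\gamma=0$ and $\gamma=1/(2t)$.

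\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:flat}}\label{app:flat}

Let $h$ be large, and let $p$ be the largest prime with $p+1\le\sqrt h$, so that $p=(1-o(1))\sqrt h$. The normalized Paley conference matrix is orthogonal of order $p+1$, with entries at most $p^{-1/2}$ in absolute value. We remove one row and column as in \cite{JM}. Write the matrix as $\left(\begin{smallmatrix}a&u^T\\v&M\end{smallmatrix}\right)$ and put $M'=M-vu^T/(1+a)$. For $x=-u^Ty/(1+a)$, the matrix maps $(x,y)$ to $(-x,M'y)$. Hence $M'$ is orthogonal of order $p$, and $\|M'\|_{\max}\le1/(\sqrt p-1)$.

Put $m=\lceil h/(p+1)\rceil\ge p+1$. Then $p<h/m\le p+1$. Partition $\{1,\dots,h\}$ into $m$ intervals of length $p$ or $p+1$, and also into the residue classes modulo $m$, which have size $p$ or $p+1$. An interval meets a residue class at most once. For each partition, form the orthogonal matrix that acts on the parts by the matrices above. The product of these two matrices has entries at most $(\sqrt p-1)^{-2}=(1+o(1))/\sqrt h$ in absolute value. \qed

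\section{Proof of Lemma \ref{lem:color}}\label{app:color}

We color most vertices by Wilson's cyclotomic method \cite{Wil} and the rest greedily. Let $q\equiv1\pmod{2m}$ be prime, and let $C$ be the group of nonzero $m$th powers in $\F_q$; it contains $-1$. Expanding indicator functions in multiplicative characters and applying Weil's bound \cite[Theorem 5.41]{LN} gives the following standard fact.
\begin{itemize}
\item[(W)] For distinct $c_1,\dots,c_j\in\F_q$, the number of $c$ for which each $c-c_i$ lies in a prescribed coset of $C$ is $q/m^j+O_j(\sqrt q)$.
\end{itemize}
Throughout, $\beta$ is small in terms of $\eps$ and $\Delta$ only, and $n$ is large in terms of all the parameters.

\emph{Reduction to copies of one graph.} Mark the vertices outside $Z$ that have a neighbor in $Z$. Let $N_0$ be the number of isomorphism types of marked graphs with at most $L$ vertices, and put $t=\lfloor\beta n/(N_0L)\rfloor$. Move fewer than $t$ components of each type into $Z$, so that the remaining number is divisible by $t$. Now $G-Z$ consists of $t$ disjoint copies of a marked graph $F$. If $F$ has $f$ vertices, $f_0$ marked vertices and $e$ edges, then
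\[
(1-2\beta)n\le tf\le n,\qquad tf_0\le\Delta\beta n,\qquad te\le Dn/2 .
\]
Put $m=\lceil(1+\eps)Dn/(2t)\rceil$. Both $f$ and $m$ are bounded independently of $n$. Let $q$ be the least prime with $q\equiv1\pmod{2m}$ and $q(q-1)\ge2mt$. Since $(1+\eps)Dn\le2mt\le(1+\eps+2\beta)Dn$, the prime number theorem for arithmetic progressions gives
\[
\sqrt{Dn}\le q\le(1+\eps)\sqrt{Dn}.
\]

\emph{Coloring the copies.} Using (W) one vertex at a time, choose an injection $\phi:V(F)\to\F_q$ whose differences along the edges of $F$ lie in distinct cosets of $C$. Let $\mathcal R$ be the union of the unused cosets. They form a proportion $1-e/m\ge\eps/2$ of all cosets.

Put $s=\lfloor t/q\rfloor\le(q-1)/(2m)$, and choose a set $U\subset C$ of $s$ elements, no two of them opposite. Move $t-sq<q$ copies of $F$ into $Z$. Label the others by a uniformly random bijection with $U\times\F_q$, and give the vertex $a$ of the copy $(u,v)$ the color $u\phi(a)+v$. Each color is used exactly $s$ times on each vertex of $F$, and at most once in each copy. Each pair of colors occurs on at most one edge: the coset of their difference determines the edge of $F$, the difference then determines $u$ and the orientation, and these determine $v$.

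A \emph{conflict} is a pair of equally colored vertices with a common neighbor. Such vertices lie in different copies, and the neighbor belongs to the original set $Z$. There are at most $\beta\Delta^2n/2$ candidate pairs, and each is a conflict with probability at most $s/(sq-1)\le2/q$. Fix a labeling with at most $\beta\Delta^2n/q$ conflicts. For each conflict, uncolor one of the two copies and move it into $Z$. Now $|Z|\le2\beta n+O(\sqrt n)\le3\beta n$, and each color class has size at least
\[
sf-\beta\Delta^2\frac nq\ge(1-2\beta-\beta\Delta^2)\frac nq-f\ge\frac1{(1+\eps)^2}\sqrt{\frac nD}.
\]

\emph{Coloring $Z$.} We color the vertices of $Z$ one at a time and maintain three conditions. Colored vertices at distance one or two have different colors. No pair of colors occurs on two edges. No color is used more than $\lfloor\sqrt\beta q\rfloor$ times on $Z$.

The colored neighbors of the next vertex have distinct colors $c_1,\dots,c_j$ with $j\le\Delta$. By (W), at least $(\eps/2)^\Delta q/2$ colors $c$ satisfy $c-c_i\in\mathcal R$ for all $i$. Such a pair $\{c,c_i\}$ can so far have occurred only on an edge meeting $Z$. Since $n\le q^2$, the number of those edges with an end of color $c_i$ is at most
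\[
\Delta(sf_0+\sqrt\beta q)\le\Delta(\Delta\beta+\sqrt\beta)q .
\]
At most $\Delta^2$ colors occur at distance two from the vertex, and at most $4\sqrt\beta q$ colors have reached their limit on $Z$. In total, at most $\Delta^2(\Delta\beta+\sqrt\beta)q+4\sqrt\beta q+\Delta^2$ of the candidates are excluded. For small $\beta$, an admissible color remains. The color classes only grow during this process, which proves the lemma. \qed

\begin{thebibliography}{99}
\bibitem{A1} J.~Acevedo, G.~Blekherman, S.~Debus, S.~Lee and C.~Riener, Eigenvalues of locally positive semidefinite matrices: non-convexity and geometry, arXiv:2608.15444 (2026).
\bibitem{A2} J.~Acevedo, G.~Blekherman, S.~Debus, S.~Lee and C.~Riener, Eigenvalues of locally positive semidefinite matrices: frames, Grassmannians, graphs, and the GTZ conjecture, arXiv:2612.26932 (2026).
\bibitem{AM} A.~A.~Ahmadi and A.~Majumdar, DSOS and SDSOS optimization: more tractable alternatives to sum of squares and semidefinite optimization, SIAM J. Appl. Algebra Geom. 3 (2019).
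\bibitem{AJM} B.~Alexeev, J.~Jasper and D.~G.~Mixon, Asymptotically optimal approximate Hadamard matrices, preprint (2025).
\bibitem{BHP} R.~C.~Baker, G.~Harman and J.~Pintz, The difference between consecutive primes, II, Proc. London Math. Soc. 83 (2001).
\bibitem{BC} D.~Bertsimas and R.~Cory-Wright, On polyhedral and second-order cone decompositions of semidefinite optimization problems, Oper. Res. Lett. 48 (2020).
\bibitem{BDMS} G.~Blekherman, S.~S.~Dey, M.~Molinaro and S.~Sun, Sparse PSD approximation of the PSD cone, Math. Program. 191 (2022).
\bibitem{BDSS} G.~Blekherman, S.~S.~Dey, K.~Shu and S.~Sun, Hyperbolic relaxation of $k$-locally positive semidefinite matrices, SIAM J. Optim. 32 (2022).
\bibitem{CFMWZ} P.~G.~Casazza, M.~Fickus, D.~G.~Mixon, Y.~Wang and Z.~Zhou, Constructing tight fusion frames, Appl. Comput. Harmon. Anal. 30 (2011).
\bibitem{CL} B.~L.~Chalmers and G.~Lewicki, A proof of the Gr\"unbaum conjecture, Studia Math. 200 (2010).
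\bibitem{Ed} K.~Edwards, The harmonious chromatic number of bounded degree graphs, J. London Math. Soc. 55 (1997).
\bibitem{FJM} M.~Fickus, J.~Jasper and D.~G.~Mixon, Packings in real projective spaces, SIAM J. Appl. Algebra Geom. 2 (2018).
\bibitem{FMT} M.~Fickus, D.~G.~Mixon and J.~C.~Tremain, Steiner equiangular tight frames, Linear Algebra Appl. 436 (2012).
\bibitem{GS} V.~S.~Grinberg and S.~V.~Sevast'yanov, Value of the Steinitz constant, Funct. Anal. Appl. 14 (1980).
\bibitem{HS} A.~Hajnal and E.~Szemer\'edi, Proof of a conjecture of P.~Erd\H{o}s, in: Combinatorial Theory and its Applications II, North-Holland (1970).
\bibitem{JM} P.~Jaming and M.~Matolcsi, On the existence of flat orthogonal matrices, Acta Math. Hungar. 147 (2015).
\bibitem{Kah} W.~Kahan, Spectra of nearly Hermitian matrices, Proc. Amer. Math. Soc. 48 (1975).
\bibitem{Kal} O.~Kallenberg, Probabilistic Symmetries and Invariance Principles, Springer (2005).
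\bibitem{KG} V.~Koltchinskii and E.~Gin\'e, Random matrix approximation of spectra of integral operators, Bernoulli 6 (2000).
\bibitem{Koz} K.~Kozhasov, On eigenvalues of symmetric matrices with PSD principal submatrices, J. Symbolic Comput. 119 (2023).
\bibitem{LN} R.~Lidl and H.~Niederreiter, Finite Fields, 2nd ed., Cambridge University Press (1997).
\bibitem{WY} Y.~Wang and A.~Yoshise, Evaluating approximations of the semidefinite cone with trace normalized distance, arXiv:2105.13579 (2021, revised 2022).
\bibitem{Wil} R.~M.~Wilson, Cyclotomy and difference families in elementary abelian groups, J. Number Theory 4 (1972).
\bibitem{WB} P.~Wocjan and T.~Beth, New construction of mutually unbiased bases in square dimensions, Quantum Inf. Comput. 5 (2005).
\end{thebibliography}

\end{document}
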